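\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}

\newcommand{\spex}{\textsc{SpEx}}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\agr}{\mathrm{agr}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{Leaves versus Mistakes: A Near-Tight Trade-off for\\ Generic Explainable Clustering under Almost-ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

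\begin{document}
\maketitle

\begin{abstract}
A generic method for explainable clustering fits an axis-aligned decision tree to an arbitrary reference clustering with $k$ clusters. Argov and Wagner proposed such a method, \spex, which can grow any number of leaves, and left approximation guarantees open. We determine how much extra leaves can help an efficient method whose mistakes are compared to those of the best tree with one leaf per cluster. Assuming the Almost Exponential Time Hypothesis, for every fixed $\eps>0$, no polynomial-time algorithm attains approximation ratio $R$ with $L$ leaves if $R\log(2L)\le k^{1-\eps}$. Conversely, $R\log L=O(k\log k)$ is attainable in polynomial time for all $2\lceil\log k\rceil\le R\le k$. Under the same hypothesis, even when a $k$-leaf tree reproduces $99\%$ of the reference clustering, no efficient method can guarantee to reproduce $1\%$ of it with $2^{k^{1-\eps}}$ leaves. The hard instances are high-dimensional, and the proof rests on an agreement lemma derived from Cheeger's inequality. We also show that on weighted graphs over $n$ points, the normalized cut objective of \spex\ is NP-hard to approximate within a factor of $2^n$.
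\end{abstract}

\section{Introduction}

In the model of Moshkovitz et al.~\cite{MDRF}, a clustering of points in $\R^d$ is explained by a decision tree whose nodes each compare one coordinate to a threshold. The tree is usually fitted to a \emph{reference clustering} computed beforehand. When the reference comes from $k$-medians or $k$-means, the resulting loss in cost, called the price of explainability, is known almost exactly~\cite{GPSY,MS23}.

Many clusterings come with neither centroids nor such a cost. Argov and Wagner~\cite{AW} therefore call for a \emph{generic} method, which accepts any reference clustering. Their algorithm \spex\ represents the reference by a graph and greedily adds coordinate cuts of low conductance. It does well in experiments, and they leave formal approximation bounds to future work. They also point out that \spex\ can continue past $k$ leaves, giving up some simplicity for a closer fit. This raises a question about every generic method: \emph{how many leaves must an efficient algorithm spend to compete with the best explanation?}

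\medskip\noindent\textbf{Limitations of current guarantees.}
An arbitrary clustering may have no good explanation, so the natural benchmark is $\opt$, the error of the best tree with one leaf per cluster. Bandyapadhyay et al.~\cite{BFG} showed that a greedy tree with $k$ leaves has error at most $(k-1)\cdot\opt$. This says nothing once $\opt\ge1/(k-1)$. With $101$ clusters, it is vacuous even if some tree is correct on $99\%$ of the points.

There is reason to hope that a few extra leaves would repair this. For $k$-means, going from $k$ to $(1+\delta)k$ leaves lowers the price of explainability from about $k$ to polylogarithmic in $k$~\cite{MS22}. Extra leaves also help empirically~\cite{FMR}. The lower bounds of~\cite{BFG} concern outputs with one leaf per cluster, and leave this hope open.

\medskip\noindent\textbf{Our results.}
We show that generic methods behave very differently. Our main lower bound assumes Almost-ETH, which says that 3SAT with $s$ clauses requires time $2^{s^{1-o(1)}}$. Below, $\eps>0$ is any constant and the dimension is part of the input.
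\begin{itemize}
\item \emph{Lower bound.} Under Almost-ETH, no polynomial-time algorithm guarantees error $R\cdot\opt$ with $L$ leaves when $R\log(2L)\le k^{1-\eps}$. Thus $\mathrm{poly}(k)$ leaves do not suffice for ratio $k^{1-\eps}$, and $2^{k^{1-\eps}}$ leaves do not suffice for a polylogarithmic ratio. Moreover, on inputs with $\opt\le\theta$, where $\theta\ge1/k$, no such algorithm can guarantee to label a $k^{\eps}\log(2L)/(\theta k)$ fraction of the points correctly (Corollary~\ref{cor:main}).
\item \emph{Matching algorithm.} For $2\lceil\log k\rceil\le R\le k$, ratio $R$ is attainable in polynomial time with $2^{O(k\log k/R)}$ leaves. For $\theta\le1/(4\lceil\log k\rceil)$ and $L\ge2k$, the bound on the correctly labeled fraction is also tight, up to a factor of $O(k^{\eps}\log k)$ (Theorem~\ref{thm:alg}).
\item \emph{The normalized cut objective.} On weighted graphs, it is NP-hard to tell whether some $k$-leaf tree has an exponentially small \spex\ objective, or every tree with at least $k^\eps$ leaves has nearly the worst possible one (Theorem~\ref{thm:ncut}).
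\end{itemize}
In the instances behind the first result, the clustering itself is easy to find. The clusters have equal sizes, and every distance within a cluster is smaller than every distance between clusters.

\subsection{Related Work}

Most of the theory of explainable clustering concerns clustering cost. The price of explainability is $\Theta(\log k)$ for $k$-medians, and Gupta et al.\ bounded it by $O(k\log\log k)$ for $k$-means; see~\cite{GPSY,MS23} and the references there. They also proved logarithmic hardness of approximating the cheapest tree. Kernel clustering and mixture models are treated in~\cite{FVG,FZG}.

The benchmark $\opt$ is the Clustering Explanation problem of~\cite{BFG}, the work closest to ours. Besides the greedy algorithm, it gives exact algorithms and a reduction from Hitting Set. There are also strong lower bounds for learning Boolean decision trees~\cite{KST}. There the target has many leaves per label, and the problem is hard even without noise. In our setting the case $\opt=0$ is easy.

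Our algorithm is a combination of the greedy algorithm of~\cite{BFG} and the all-pairs filter tree of Beygelzimer, Langford and Ravikumar~\cite{BLR}. Our main technical contribution is the lower bound. It passes through a problem closely related to Red-Blue Set Cover~\cite{CDKM} and Minimum $k$-Union~\cite{CDM}. We follow Dinur and Manurangsi~\cite{DM}, and birthday repetition~\cite{AIM}, in using assignments to large random parts of a formula and decoding them by an agreement theorem. The theorem of~\cite{DM} has one assignment per part. Ours must allow far more assignments per part than there are parts. Its proof shows that an expander stays connected under correlated vertex sampling, in the spirit of results on random subgraphs~\cite{CH} and rainbow subdivisions~\cite{Tomon}.

\section{Leaves versus Mistakes}

We first fix notation. Logarithms are in base $2$. Let $X\subset\R^d$ be a set of $n$ points and $y:X\to[k]$ a reference clustering. A \emph{labeled tree} $T$ has a coordinate cut $x_j\le\tau$ at each internal node and a label from $[k]$ at each leaf. Labels may repeat. We write $|T|$ for the number of leaves, $T(x)$ for the label given to $x$, and
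\[
 \agr(T)=\frac{|\{x\in X:T(x)=y(x)\}|}{n},\qquad \err(T)=1-\agr(T).
\]
The benchmark $\opt$ is the minimum of $\err(T)$ over trees in which no label repeats.

\subsection{The Lower Bound}

\begin{hypothesis}[Almost-ETH]
For every $\gamma>0$, no deterministic algorithm decides satisfiability of 3-CNF formulas with $s$ clauses in time $2^{O(s^{1-\gamma})}$.
\end{hypothesis}

Hypotheses of this form are used in~\cite{APV,KM}. It is weaker than ETH, on which we do not rely (see the refutation announced in~\cite{sharpETH}). Our main theorem is an unconditional reduction.

\begin{theorem}\label{thm:main}
For every $\eps>0$ there are $\gamma>0$ and a deterministic algorithm with the following behavior. Given a 3-CNF formula with a sufficiently large number $s$ of clauses, it runs in time $2^{O(s^{1-\gamma})}$ and outputs an integer $k=s^{1/10+o(1)}$ and, for each $\theta\in\{1/k,2/k,\ldots,1\}$, a dataset $X_\theta$ of binary vectors with a reference clustering. There are $k$ clusters of equal size, and every distance within a cluster is smaller than every distance between clusters. Furthermore:
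\begin{enumerate}
\item[(i)] If the formula is satisfiable, then $\opt\le\theta$ on $X_\theta$.
\item[(ii)] If it is not, then every labeled tree $T$ on $X_\theta$ satisfies
\[ \agr(T)\le k^{\eps}\cdot\frac{\log(2|T|)}{\theta k}. \]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:main}
Assume Almost-ETH and fix $\eps>0$. Let $L\ge1$, $R\ge1$ and $\theta\in[1/k,1]$ be functions of $k$. No deterministic polynomial-time algorithm that outputs a tree $T$ with at most $L$ leaves has either of the following guarantees for all large $k$:
\begin{enumerate}
\item[(a)] $\err(T)\le R\cdot\opt$, where $R\log(2L)\le k^{1-\eps}$;
\item[(b)] $\agr(T)\ge k^{\eps}\log(2L)/(\theta k)$ whenever $\opt\le\theta$.
\end{enumerate}
\end{corollary}

For example, take $\theta=0.01$ and apply (b) with $\eps/2$. With $2^{k^{1-\eps}}$ leaves, agreement $0.01$ cannot be guaranteed. With $\mathrm{poly}(k)$ leaves, agreement $k^{-1+\eps}$ cannot be guaranteed, although a single leaf already achieves $1/k$.

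On these instances the $(n/k-1)$-nearest neighbor graph consists of one clique per cluster. Hence the lower bound applies both to methods that are given the reference clustering and to methods that start from this graph, the two modes of operation in~\cite{AW}.

\subsection{A Matching Tree Construction}\label{sec:alg}

The algorithm has a parameter $g\in[k]$. It builds small greedy trees, and then lets their answers compete in a knockout tournament. We allow thresholds $\pm\infty$.

\begin{enumerate}
\item \emph{Groups.} Partition $[k]$ into $N_g=\lceil k/g\rceil$ nonempty groups of at most $g$ labels.
\item \emph{Greedy trees.} Build a tree for each group recursively. At a node holding a set $K$ of at least two labels, choose a cut and assign each label of $K$ to one of its sides, using both sides. Make the choice that minimizes the number of $x\in X$ with $y(x)\in K$ that lie opposite their label. Recurse on the two sets of labels. The resulting tree \emph{nominates} a label from its group for every $x\in\R^d$.
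\item \emph{Matches.} Place the groups at the leaves of a binary bracket of height $\lceil\log N_g\rceil$, and process it bottom-up. Consider a bracket node, a label $i$ below its left child and a label $j$ below its right child. Let $X_{ij}$ be the set of $x\in X$ with $y(x)\in\{i,j\}$ for which the children nominate $i$ and $j$. Choose a cut, with one side labeled $i$ and the other $j$, that mislabels the fewest points of $X_{ij}$. This cut decides the node's nomination whenever its children nominate $i$ and $j$.
\item \emph{Output.} Return the tree that evaluates the greedy trees one after another, then plays the $N_g-1$ matches, and outputs the nomination of the root.
\end{enumerate}

\begin{theorem}\label{thm:alg}
For every $g\in[k]$, this algorithm runs in polynomial time and returns a tree with
\[
 |T|\le(2g)^{\lceil k/g\rceil},\qquad
 \err(T)\le\big(g-1+\big\lceil\log\lceil k/g\rceil\big\rceil\big)\cdot\opt .
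\]
Moreover, given $L\ge2k$ and $1/k\le\theta\le1/(4\lceil\log k\rceil)$ with $\opt\le\theta$, one can find in polynomial time a tree with at most $L$ leaves and agreement $\Omega\big(\min\{1,\log L/(\theta k\log k)\}\big)$.
\end{theorem}

For $2\lceil\log k\rceil\le R\le k$, the choice $g=\lfloor R/2\rfloor$ gives ratio at most $R$ and $R\log|T|=O(k\log k)$.

\subsection{The Normalized Cut Objective}

Let $G$ be a weighted graph. For a vertex set $S$, let $\vol_G(S)$ be the sum of its weighted degrees. The conductance $\psi_G(S)$ is the weight of the edges leaving $S$, divided by $\vol_G(S)$. Suppose $G$ has vertex set $X$, and a tree $T$ splits $X$ into nonempty leaves $X_1,\ldots,X_\ell$. The objective of \spex\ is
\[ \bar\Psi_G(T)=\sum_{v=1}^{\ell}\psi_G(X_v)\in[0,\ell]. \]

\begin{theorem}\label{thm:ncut}
Fix $\eps\in(0,1)$. Given $n$ points $X\subset\{0,1\}^d$, a weighted graph $G$ on $X$ and an integer $k$, it is NP-hard to distinguish between the following cases:
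\begin{enumerate}
\item[(i)] some tree with $k$ leaves has $\bar\Psi_G(T)\le2^{-n}$;
\item[(ii)] every tree with $\ell\ge k^\eps$ leaves has $\bar\Psi_G(T)\ge(1-\eps)\ell$.
\end{enumerate}
This holds even if $G$ is a disjoint union of cliques and has two distinct edge weights, written in binary.
\end{theorem}

Without the tree constraint, if $k$ disjoint sets of conductance at most $\phi$ exist, then $\Omega(k)$ disjoint sets of conductance $O(\sqrt{\phi\log k})$ can be found efficiently~\cite{LOT}. Unless $\mathrm P=\mathrm{NP}$, there is no analogous guarantee for the leaves of a tree.

\subsection{Computational Efficiency}\label{sec:eff}

Steps 2 and 3 of the algorithm select $O(k^2)$ cuts, each from $O(nd)$ candidates. For a given cut in Step 2, the best assignment sends each label to its majority side, and moves the cheapest label across if one side is left empty. The output tree has depth at most $k-1$. We expand only the at most $nk$ nodes that data points reach, and turn the others into leaves. So the running time is polynomial for every $g$.

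The exponential end of the trade-off is unlikely to be NP-hard. If $n\le2^{k^{1-\eps}}$, the leaf budget suffices to isolate every point. Otherwise $k=\mathrm{polylog}(n)$, and exhaustive search finds an optimal tree in quasi-polynomial time $(nd)^{O(k)}$. This is why Corollary~\ref{cor:main} uses a quantitative hypothesis.

\section{Lens: Shared Mistakes}

Suppose each cluster has many candidate features. Each feature equals $1$ on the whole cluster and also has rare false positives elsewhere. A $k$-leaf tree can test one feature per cluster, and its mistakes then lie in the union of their false positives. It is accurate if the features can be chosen to err on the same few points. If false positives are instead spread out, a tree has to keep branching after each false alarm, and its size grows exponentially. We show that these two situations are hard to tell apart.

\subsection{Shared Mistakes as Small Unions}

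\begin{theorem}\label{thm:union}
For every $\eps>0$ there are $\gamma\in(0,1/2)$ and a deterministic algorithm that maps a 3-CNF formula with a sufficiently large number $s$ of clauses, in time $2^{O(s^{1-\gamma})}$, to families $\F_1,\ldots,\F_k$ of subsets of a universe $\U$, where $k=s^{1/10+o(1)}$, such that:
\begin{enumerate}
\item[(i)] If the formula is satisfiable, there are $S_i\in\F_i$ with $|S_1\cup\cdots\cup S_k|\le k^\eps$.
\item[(ii)] If it is not, then for every $t$, any $t$ sets from distinct families have a union of size at least $t$.
\end{enumerate}
\end{theorem}

To obtain Theorem~\ref{thm:main}, we turn each set of $\F_i$ into a feature for cluster $i$, and each element of $\U$ into a source of false positives. It is essential that (ii) holds for all $t$, since it will be applied separately to each root-to-leaf path.

\subsection{Small Unions as Expanders}

In the proof of Theorem~\ref{thm:union}, the elements of $\U$ are assignments to blocks of variables. A small union yields a graph of large average degree whose vertices are such assignments, with adjacent ones agreeing on their common variables. The vertices that contain a given variable form a small random-looking subgraph. If that subgraph is connected, they all give the variable the same value.

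\begin{definition}
A \emph{typed graph} is a bipartite graph $H=(U,W,E)$ in which each vertex has a type in $[N]$, and no vertex has two neighbors of the same type. It is an \emph{$(h,\phi)$-expander} if it is nonempty, has minimum degree at least $h$, and $\psi_H(S)\ge\phi$ for every nonempty $S$ with at most half of the total volume. For $A,B\subseteq[N]$, let $H[A,B]$ be the subgraph induced by the vertices of $U$ with type in $A$ and the vertices of $W$ with type in $B$. The pair $(A,B)$ is \emph{good} for $H$ if $H[A,B]$ is connected and has an edge.
\end{definition}

\begin{lemma}\label{lem:conn}
Let $H$ be an $(h,\phi)$-expander with at most $M$ vertices, where $h\ge2$ and $0<\phi\le1$. Put each type in $A$ with probability $q$ and in $B$ with probability $q$, all independently. Then $(A,B)$ is good for $H$ with probability at least $1-4M\exp(-\phi^4qh/432)$.
\end{lemma}

The required degree grows only logarithmically with $M$. This lets the number of vertices greatly exceed the number of types.

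\paragraph{Conclusion and limitations.}
Under Almost-ETH, the best achievable product of the approximation ratio and the logarithm of the tree size is $k$, up to factors of $k^\eps$. Our lower bounds are worst-case statements. The dimension in Theorem~\ref{thm:main} is $2^{\mathrm{poly}(k)}$, the relative gap between distances within and between clusters is tiny, and Theorem~\ref{thm:ncut} uses very unequal weights. So the results do not conflict with the empirical success of \spex, or with bounds on the price of explainability. They show that a substantially better guarantee must use something further about the data, such as low dimension or a real margin. We leave open whether the factor $k^\eps$ can be made polylogarithmic.

\appendix

\section{Proofs}

Sections~\ref{app:conn}--\ref{app:main} prove the main lower bound, starting from the connectivity lemma. Section~\ref{app:alg} analyzes the algorithm, and Section~\ref{app:ncut} treats the normalized cut objective.

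\subsection{Proof of Lemma~\ref{lem:conn}}\label{app:conn}

We write $\lambda_i$ and $\sigma_i$ for the $i$-th largest eigenvalue and singular value. Cheeger's inequality~\cite{Chung} states that if all sets with at most half of the volume have conductance at least $\phi$, then the normalized adjacency matrix has $\lambda_2\le1-\phi^2/2$. We also use the following.

\begin{fact}\label{fact:bern}
Let $Q_1,\ldots,Q_N$ be positive semidefinite matrices of order at most $M$, with $\norm{Q_b}\le\mu/h$ and $\norm{\sum_bQ_b}\le\mu$. Let $A$ contain each $b$ independently with probability $q$, and let $0<\eta\le1$. With probability at least $1-Me^{-\eta^2qh/3}$,
\[ \sum_{b\in A}Q_b\preceq q\sum_{b=1}^NQ_b+\eta q\mu I . \]
\end{fact}
\begin{proof}
The matrix Bernstein inequality~\cite[Theorem 1.4]{Tropp} applies to independent, centered, symmetric matrices $Z_b$ with $\lambda_1(Z_b)\le\kappa$ and $\norm{\sum_b\mathbb EZ_b^2}\le v$. It gives $\Pr[\lambda_1(\sum_bZ_b)\ge t]\le M\exp(-t^2/(2v+2\kappa t/3))$. Take $Z_b=(\mathbf 1\{b\in A\}-q)Q_b$, $\kappa=\mu/h$, $v=q\mu^2/h$ and $t=\eta q\mu$.
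\end{proof}

Set $\eta=\phi^2/12$, and let $d_u$ be the degree of $u$ in $H$. Let $Y$ be the $U\times W$ matrix with $Y_{uw}=(d_ud_w)^{-1/2}$ on edges and $0$ elsewhere. The nonzero eigenvalues of the normalized adjacency matrix are the numbers $\pm\sigma_i(Y)\ne0$, and $|U|,|W|\ge2$. Hence $\sigma_1(Y)=1$ and
\[ \sigma_2(Y)^2\le\sigma_2(Y)\le1-6\eta . \]
Let $P_b$ project onto the vertices of $U$ of type $b$, and let $P_A=\sum_{b\in A}P_b$. Define $P'_b$ and $P'_B$ likewise on $W$.

\emph{Degrees.} For $u\in U$, let $d'_u$ count its neighbors with type in $B$. For $w\in W$, let $d'_w$ count its neighbors with type in $A$. The neighbors of a vertex have distinct types, so these counts are binomial. By the Chernoff bound, except with probability $2Me^{-\eta^2qh/3}$,
\begin{equation}\label{eq:deg}
 (1-\eta)qd_u\le d'_u\le2qd_u\qquad\text{for all }u\in U\cup W .
\end{equation}
In particular, $H[A,B]$ is nonempty and has no isolated vertex.

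\emph{Sampling columns.} Let $Z=YP'_B$. The columns of $YP'_b$ have disjoint supports and squared norm at most $1/h$, so $\norm{YP'_bY^T}\le1/h$. Apply Fact~\ref{fact:bern} to these matrices with $\mu=1$. Outside its failure event, $ZZ^T\preceq qYY^T+\eta qI$, and therefore
\begin{equation}\label{eq:cols}
 \sigma_1(Z)^2\le2q,\qquad\sigma_2(Z)^2\le q(1-5\eta).
\end{equation}

\emph{Sampling rows.} Fix a set $B$ for which \eqref{eq:cols} holds and \eqref{eq:deg} holds on $U$. The rows of $P_bZ$ have disjoint supports, and row $u$ has squared norm at most $d'_u/(d_uh)\le2q/h$. Apply Fact~\ref{fact:bern} to the matrices $Z^TP_bZ$ with $\mu=2q$. Outside its failure event,
\begin{equation}\label{eq:rows}
 \sigma_2(P_AYP'_B)^2\le q^2(1-5\eta)+2\eta q^2<q^2(1-\eta)^2 .
\end{equation}

\emph{Components.} Consider a component of $H[A,B]$ with sides $U_0,W_0$ and $e_0$ edges. By \eqref{eq:deg}, $e_0\ge(1-\eta)q\max\{\vol_H(U_0),\vol_H(W_0)\}$. Let $f$ have entries $\sqrt{d_u}$ on $U_0$, let $f'$ have entries $\sqrt{d_w}$ on $W_0$, and let both vanish elsewhere. Then
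\[ f^TYf'=e_0\ge(1-\eta)q\,\norm f\,\norm{f'} . \]
The matrix $P_AYP'_B$ is block diagonal with one nonzero block per component, and we have shown that each block has a singular value of at least $(1-\eta)q$. By \eqref{eq:rows} there is only one block. The total failure probability is at most $4Me^{-\eta^2qh/3}$, as claimed. \qed

\subsection{Proof of Theorem~\ref{thm:union}}\label{app:union}

We start from the quasi-linear PCP theorem.

\begin{theorem}[\cite{BS,Dinur}; see {\cite[Theorem 6]{DM}}]\label{thm:pcp}
There are constants $\delta,\Delta>0$ and a polynomial-time algorithm that maps a 3-CNF formula with $s$ clauses to a 3-CNF formula $\Phi$ with $m\le s\cdot\mathrm{polylog}(s)$ clauses, in which each variable occurs in at most $\Delta$ clauses. If the input is satisfiable, so is $\Phi$. Otherwise every assignment violates more than $\delta m$ clauses of $\Phi$.
\end{theorem}

Taking disjoint copies, we may assume $m\ge s$. We may also assume $\eps\le1$. Fix a rational $0<\beta\le\eps/200$, and set
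\[
 \Lambda=\lceil\log m\rceil,\qquad k=\lfloor m^{1/10}\rfloor,\qquad p=\lfloor m^{1/2}\rfloor,\qquad\alpha=\lceil m^{2\beta}\rceil .
\]
Let $r$ be the power of two in $[16\alpha\Lambda,32\alpha\Lambda)$, and set
\[
 N=r^2,\qquad M=2rk,\qquad q=\frac{m^{-\beta}}{r},\qquad h=\frac{\alpha r}{16},\qquad\phi=\frac1{16\Lambda}.
\]
For large $m$ we have $N\le m^{5\beta}\le k^\eps$, $M\le m^{1/5}$ and $qh\ge m^\beta/16$. So the failure probability in Lemma~\ref{lem:conn} is $o(1)$.

\paragraph{Blocks.}
Split the clauses of $\Phi$ into $p$ parts of size at most $2m/p$. Split its at most $3m$ variables into $p$ parts of size at most $4m/p$. We will give each clause part a set $A\subseteq[N]$ and each variable part a set $B\subseteq[N]$. Write $A(c)$ and $B(z)$ for the sets given to the parts containing clause $c$ and variable $z$. An \emph{incidence} is a pair $(c,z)$ such that $z$ occurs in $c$.

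\begin{lemma}\label{lem:patterns}
In deterministic time $2^{O(m^{0.6})}$ one can choose these sets so that:
\begin{enumerate}
\item[(P1)] each type belongs to the sets of at most $2qp$ clause parts and at most $2qp$ variable parts;
\item[(P2)] for every $(h,\phi)$-expander $H$ with at most $M$ vertices, $(A(c),B(z))$ is good for $H$ for all but at most $\delta m$ incidences $(c,z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Draw the $2p$ sets independently, including each type with probability $q$. Then (P1) fails with probability at most $2Ne^{-qp/3}=o(1)$.

Fix $H$. By Lemma~\ref{lem:conn}, the expected number of incidences whose pair is not good is $o(m)$. Changing one of the $2p$ sets changes this number by $O(m/p)$. By McDiarmid's bounded differences inequality, it exceeds $\delta m$ with probability $e^{-\Omega(p)}$. Up to isomorphism there are at most $M^22^{M^2}N^M=2^{O(m^{0.4})}$ choices of $H$. So (P2) also fails with probability $o(1)$.

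A valid choice therefore exists. To find one, try all $2^{2pN}$ choices and test each against all typed graphs with at most $M$ vertices, checking expansion by exhaustive search.
\end{proof}

For a type $b$, let $\mathcal C_b=\{c:b\in A(c)\}$. Let $V_b$ consist of the variables occurring in $\mathcal C_b$ and the variables $z$ with $b\in B(z)$. By (P1), $|V_b|\le12qm+8qm=20qm$. The universe is
\[ \U=\{(b,\sigma): b\in[N],\ \sigma\in\{0,1\}^{V_b}\text{ satisfies }\mathcal C_b\}. \]
Two elements are \emph{compatible} if their assignments agree on all common variables.

\begin{lemma}[Agreement]\label{lem:agree}
Let $\Gamma$ be a typed graph with vertex set $V$ and edge set $E$, where $1\le|V|\le M$ and $|E|\ge2h|V|$. Suppose each vertex of type $b$ carries an element $(b,\sigma)\in\U$, and adjacent vertices carry compatible elements. Then some assignment violates at most $\delta m$ clauses of $\Phi$.
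\end{lemma}
\begin{proof}
We first find an expander in $\Gamma$, by the standard decomposition argument. Repeat the following two operations while either applies.
\begin{itemize}
\item Delete a vertex of degree less than $h$.
\item If a nonempty set $S$ inside a component has at most half of that component's volume, and conductance less than $\phi$, delete the edges leaving $S$.
\end{itemize}
The first operation removes fewer than $h|V|\le|E|/2$ edges in total. Pay for the second by charging $\phi$ to each edge end in $S$. Whenever an edge end is charged, the volume of its component at least halves. So it is charged at most $\log(2|E|)\le2\Lambda$ times, and the second operation removes at most $\phi\cdot2|E|\cdot2\Lambda=|E|/4$ edges. Some edge survives, and its final component $H$ is an $(h,\phi)$-expander.

Define an assignment $\sigma^*$ as follows. If $H$ has a right vertex with type in $B(z)$, fix one, and let $\sigma^*(z)$ be the value that it gives to $z$. Otherwise let $\sigma^*(z)=0$.

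By (P2), for all but at most $\delta m$ clauses $c$, every incidence of $c$ has a good pair. Take such a clause, and a left vertex $u$ of $H$ with type in $A(c)$. Let $z$ be a variable of $c$. Every vertex of $H[A(c),B(z)]$ gives $z$ a value, adjacent vertices give it the same value, and this graph is connected and has a right vertex. So $u$ gives $z$ the value $\sigma^*(z)$. The assignment carried by $u$ satisfies $c$, and hence so does $\sigma^*$.
\end{proof}

\paragraph{Families.}
We use the polynomial design of~\cite{NW}. Identify $[N]$ with $\mathbb F_r^2$. Let $I_1,\ldots,I_k\subset[N]$ be the graphs of $k$ distinct polynomials over $\mathbb F_r$ of degree less than $\Lambda$. These exist because $r^\Lambda\ge k$. Then $|I_i|=r$, and $|I_i\cap I_{i'}|<\Lambda$ for $i\ne i'$. For every assignment $\sigma$ to $\bigcup_{b\in I_i}V_b$ that satisfies $\bigcup_{b\in I_i}\mathcal C_b$, put into $\F_i$ the set
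\[ \{(b,\sigma|_{V_b}):b\in I_i\}. \]
Its $r$ elements are pairwise compatible. Each $\sigma$ involves at most $20qrm=20m^{1-\beta}$ variables. So the whole construction takes time $2^{O(m^{1-\beta})}\le2^{O(s^{1-\gamma})}$, with $\gamma=\beta/2$.

\paragraph{Proof of (i).}
Choose all the sets $S_i$ by restricting one satisfying assignment. Their union has at most one element of each type, so its size is at most $N\le k^\eps$.

\paragraph{Proof of (ii).}
Suppose that sets $S_i\in\F_i$, for $t$ distinct indices $i$, have a union of size less than $t$. We build a graph to which Lemma~\ref{lem:agree} applies. By Theorem~\ref{thm:pcp}, this shows that the formula is satisfiable.

For each element of the union, split the indices $i$ whose set $S_i$ contains it into \emph{bundles} of exactly $\alpha$ indices, discarding fewer than $\alpha$ of them. A bundle carries that element and has its type. Bundles made for different elements are regarded as distinct. Each index $i$ lies in at most one bundle of each type, and only types in $I_i$ are possible.

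Let $\nu$ be the number of bundles, and $r_i$ the number that contain $i$. Fewer than $\alpha t\le rt/2$ memberships were discarded, so
\[ \alpha\nu=\sum_ir_i\ge rt/2 . \]

Consider triples $(i,P,P')$, where $P\ne P'$ are bundles containing $i$, of types $b$ and $b'$. Call a triple \emph{clean} if no other index $i'\in P$ has $b'\in I_{i'}$, and no other index $i'\in P'$ has $b\in I_{i'}$. For fixed $i$ and $P$, the intersection bound shows that at most $(\alpha-1)\Lambda$ choices of $P'$ violate the first condition. The second condition is symmetric. By Cauchy--Schwarz, $\sum_ir_i^2\ge(\sum_ir_i)^2/t\ge(r/2)\sum_ir_i$. So the number of clean triples is at least
\[
 \sum_ir_i\big(r_i-1-2(\alpha-1)\Lambda\big)\ge\Big(\frac r2-2\alpha\Lambda\Big)\sum_ir_i\ge\frac{\alpha r\nu}{4}=4h\nu .
\]

Let $\Gamma$ have a left copy and a right copy of each bundle. For each clean triple $(i,P,P')$, join the left copy of $P$ to the right copy of $P'$. In a clean triple, $P$ and the type $b'$ determine $i$, and then $i$ and $b'$ determine $P'$. Likewise, $P'$ and $b$ determine the triple. Hence distinct clean triples give distinct edges, and $\Gamma$ is a typed graph. It has $2\nu\le M$ vertices, with $\nu\ge1$, and at least $2h\cdot2\nu$ edges. The two ends of an edge carry elements of the same set $S_i$, which are compatible. So Lemma~\ref{lem:agree} applies. \qed

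\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main}}\label{app:main}

We need almost independent sample spaces.

\begin{fact}[\cite{NN,AGHP}]\label{fact:nn}
For integers $D,t$ and $\zeta>0$, one can construct in time $\mathrm{poly}(D,2^t,1/\zeta)$ a list of strings in $\{0,1\}^D$ with the following property. Any $t$ or fewer positions of a uniformly random member of the list are within total variation distance $\zeta$ of uniform.
\end{fact}

Assume $\eps\le1$, and apply Theorem~\ref{thm:union} with $\eps/2$. Let $w=k^{\eps/2}$. Given $\theta$, let $\rho=2^{-a}$, where $a$ is the integer with
\[ \frac{\theta}{4w}<\rho\le\frac{\theta}{2w}. \]
Then $1\le a=O(\log k)$. Use Fact~\ref{fact:nn} with $a$ positions for each element of $\U$, with $t=ak$ and $\zeta=2^{-3k}$. Read each string as the set $\omega\subseteq\U$ of elements whose $a$ bits are all zero. This gives a list $\Omega$ of subsets of $\U$ such that
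\begin{equation}\label{eq:noise}
 \Big|\Pr_{\omega\in\Omega}[\omega\cap S=\emptyset]-(1-\rho)^{|S|}\Big|\le2^{-3k}\qquad\text{for all }S\subseteq\U\text{ with }|S|\le k .
\end{equation}
Repeat the list so that $|\Omega|\ge2^{3k}$, and treat its entries as distinct.

\paragraph{The dataset.}
Cluster $j\in[k]$ has one point $x(j,\omega)$ for each $\omega\in\Omega$. There are two kinds of coordinates.
\begin{itemize}
\item \emph{Features.} For each $i\in[k]$ and $S\in\F_i$, coordinate $(i,S)$ of $x(j,\omega)$ is $1$ if $i=j$ or $S\cap\omega\ne\emptyset$, and is $0$ otherwise. Let $d_0$ be the number of features.
\item \emph{Links.} For each pair of points in the same cluster, there are $d_0+1$ coordinates that equal $1$ on these two points and $0$ on all others.
\end{itemize}
Each point has $D_0=(|\Omega|-1)(d_0+1)$ links equal to $1$. Points in different clusters are therefore at Hamming distance at least $2D_0$. Points in the same cluster are at a positive Hamming distance of at most $2D_0-2(d_0+1)+d_0<2D_0$. This is the required separation. Since $k\log k=O(s^{1-\gamma})$, the construction takes time $2^{O(s^{1-\gamma})}$.

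\paragraph{Proof of (i).}
Take $S_1,\ldots,S_k$ whose union has size at most $w\le k$. Test the features $(1,S_1),\ldots,(k-1,S_{k-1})$ in order. Output the first index whose feature is $1$, or $k$ if there is none. This tree has one leaf per label. It labels $x(j,\omega)$ correctly whenever $\omega$ misses the union. By \eqref{eq:noise}, its error is at most $w\rho+2^{-3k}\le\theta$.

\paragraph{Proof of (ii).}
Let $T$ have $L$ leaves. We may assume that each node tests whether a coordinate is $0$ or $1$, since other nodes can be removed. For $\omega\in\Omega$, define an auxiliary vector $x(0,\omega)$. Its feature $(i,S)$ is $1$ exactly when $S\cap\omega\ne\emptyset$, and all its links are $0$. Let $v(\omega)$ be the leaf that it reaches.

For a leaf $v$, let $J(v)$ be the set of $i\in[k]$ such that the path to $v$ tests some feature $(i,S)$ and follows the answer $0$. Call $\omega$ \emph{marked} if $T$ tests a link that equals $1$ on some point $x(j,\omega)$. At most $2L$ entries of $\Omega$ are marked.

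Suppose $\omega$ is unmarked and $j\notin J(v(\omega))$. Among the coordinates tested by $T$, the vectors $x(j,\omega)$ and $x(0,\omega)$ differ only in features $(j,S)$ on which $x(0,\omega)$ is $0$. No such feature is tested on the path to $v(\omega)$. So $x(j,\omega)$ also reaches $v(\omega)$. That leaf has a single label. Hence, for an unmarked $\omega$, the tree is correct on at most $|J(v(\omega))|+1$ of the $k$ points $x(j,\omega)$.

Let $t=\lceil\ln(kL)/\rho\rceil$. We claim that $\agr(T)\le(t+2)/k$. This is trivial if $t>k$. So assume $t\le k$, which implies $L\le e^{\rho k}\le2^k$.

Let $v$ be a leaf with $|J(v)|\ge t$. If $v(\omega)=v$, then $\omega$ misses $t$ fixed sets from distinct families. By Theorem~\ref{thm:union}(ii), their union contains a fixed set of $t$ elements. By \eqref{eq:noise},
\[ \Pr_\omega[v(\omega)=v]\le e^{-\rho t}+2^{-3k}\le\frac1{kL}+2^{-3k}. \]
We now account separately for the entries $\omega$ that reach such a leaf, the marked entries, and the rest:
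\[
 \agr(T)\le L\Big(\frac1{kL}+2^{-3k}\Big)+\frac{2L}{|\Omega|}+\frac tk\le\frac{t+1}{k}+3\cdot2^{-2k}\le\frac{t+2}k .
\]
This proves the claim. Finally, for large $k$,
\[
 t+2\le\frac{4w\ln(kL)}\theta+3\le\frac{7w\ln k\cdot\log(2L)}{\theta}\le\frac{k^\eps\log(2L)}\theta ,
\]
which proves Theorem~\ref{thm:main}. \qed

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Suppose such an algorithm exists. Given a formula, apply Theorem~\ref{thm:main} with $\eps/2$ and run the algorithm on all $k$ datasets. Accept if one of the returned trees violates the inequality in (ii). This takes time $2^{O(s^{1-\gamma})}$ and never accepts an unsatisfiable formula.

Now let the formula be satisfiable. In case (a), set $\theta=1/(2R)$, which is at least $1/k$ for large $k$. In both cases, let $\theta'=\lfloor\theta k\rfloor/k\in[\theta/2,\theta]$. On $X_{\theta'}$ we have $\opt\le\theta$, and the right-hand side of (ii) is at most $2k^{\eps/2}\log(2L)/(\theta k)$. In case (b), the guaranteed agreement exceeds this for large $k$. In case (a), this quantity is at most $4k^{-\eps/2}$, while the agreement is at least $1-R\theta=1/2$. So the formula is accepted, contradicting Almost-ETH.
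\end{proof}

\subsection{Proof of Theorem~\ref{thm:alg}}\label{app:alg}

The running time was bounded in Section~\ref{sec:eff}. A leaf of the output is determined by the outcomes of the $N_g$ greedy trees and the $N_g-1$ matches. Hence $|T|\le g^{N_g}2^{N_g-1}$.

Let $T^*$ attain $\opt$. By adding empty leaves, we may assume that it uses every label exactly once. Let $b(K)$ be the number of points with label in $K$ that $T^*$ mislabels. For $|K|\ge2$, consider the cut at the lowest common ancestor in $T^*$ of the leaves labeled by $K$. It has labels of $K$ on both sides. A point with label in $K$ that lies on the side opposite its label cannot reach its own leaf, so $T^*$ mislabels it. We use this observation twice.

First, each node in the greedy tree of a group $K$ puts at most $b(K)$ points opposite their label. So that tree mislabels at most $(g-1)b(K)$ points with label in $K$. Summing over groups, at most $(g-1)b([k])$ points are mislabeled by the tree of their own group.

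Second, the observation with $K=\{i,j\}$ shows that the cut chosen for $X_{ij}$ mislabels no more points of $X_{ij}$ than $T^*$ does. The sets $X_{ij}$ at one bracket node are disjoint, and different nodes of the same depth involve disjoint sets of labels. So the matches at each depth make at most $b([k])$ mistakes on their sets. If a point is labeled correctly by the tree of its group but wrongly at the root, then its label loses some match, which is one of these mistakes. The total is at most $(g-1+\lceil\log N_g\rceil)\,b([k])$, as claimed.

For the last statement, let $g=\lceil1/(4\theta)\rceil\le k$ and $N'=\min\{k,\lfloor\log L/\log(2k)\rfloor\}\ge1$. Then $R'=g-1+\lceil\log N'\rceil$ satisfies $R'\theta\le1/2$. Partition the labels into $\lceil k/(gN')\rceil$ sets of size at most $gN'$. For each set $K$, run the algorithm on the points with label in $K$. The resulting tree has at most $(2g)^{N'}\le L$ leaves, and by the argument above it mislabels at most $R'b(K)$ of those points. Summed over all these trees, at least $n-R'\theta n\ge n/2$ points are labeled correctly. So the best of them has agreement at least
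\[ \frac1{2\lceil k/(gN')\rceil}=\Omega\Big(\min\Big\{1,\frac{\log L}{\theta k\log k}\Big\}\Big). \]
\qed

\subsection{Proof of Theorem~\ref{thm:ncut}}\label{app:ncut}

We first amplify the gap of Theorem~\ref{thm:pcp}, following Zuckerman.

\begin{fact}[{\cite[Theorem 1.2]{Zuck}}]\label{fact:ext}
For all constants $\lambda,\zeta\in(0,1)$ and all large $a$, there is a polynomial-time computable map $\mathrm{Ext}:\{0,1\}^a\times[D]\to\{0,1\}^{a'}$, with $D=O(a)$ and $a'\ge\lambda a/2$, that has the following property. If the first argument is uniform on a set of at least $2^{\lambda a}$ strings, and the second is uniform and independent, then the output is within total variation distance $\zeta$ of uniform.
\end{fact}

Let $\Phi$ be the formula from Theorem~\ref{thm:pcp}, with $m$ clauses. Take $\lambda=\eps/4$, $\zeta=\delta/4$, $a=\lceil(8/\eps)\log m\rceil$ and $K=2^a$. Then $m\le K^{\eps/8}\le2^{a'}$. Reading outputs modulo $m$, each of the $K$ strings selects $D$ clauses. For each string, and each satisfying assignment to the variables of its clauses, create a \emph{term} $c$ that requires those variables to take those values. There are polynomially many terms. We may assume that every string has a term, since otherwise $\Phi$ is evidently unsatisfiable.

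An assignment satisfies at most one term per string. A satisfying assignment of $\Phi$ satisfies exactly $K$ terms. If $\Phi$ is unsatisfiable, the clauses violated by any assignment account for more than a $\delta/2$ fraction of $\{0,1\}^{a'}$. By Fact~\ref{fact:ext}, that assignment then satisfies fewer than $K_0=K^{\eps/4}$ terms.

\paragraph{The instance.}
Let $J=\lceil K^{\eps/2}\rceil$, and create $J$ \emph{copies} of each variable. There is one coordinate for each term $c$, two coordinates $(u,0)$ and $(u,1)$ for each copy $u$, and one extra coordinate. We describe each point by the coordinates on which it equals $1$.
\begin{itemize}
\item Each term $c$ has two \emph{light} points $p_c$ and $p'_c$. The point $p_c$ has only coordinate $c$. The point $p'_c$ has $c$, and also $(u,\xi)$ whenever $c$ requires the variable of $u$ to equal $1-\xi$.
\item Each copy $u$ and term $c$ have a \emph{heavy} point $z_{u,c}$, with coordinates $c$, $(u,0)$ and $(u,1)$.
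\item There are two more heavy points: the origin $o$, and a point $o'$ with only the extra coordinate.
\end{itemize}
Let $n$ be the number of points, and let $w=n2^n$. Join $p_c$ to $p'_c$ by an edge of weight $1$. Put a clique with edge weight $w$ on $\{o,o'\}$, and on $Z_u=\{z_{u,c}\}_c$ for each copy $u$. Let $k$ be the number of copies plus $K+1$.

\paragraph{Satisfiable formulas.}
Fix a satisfying assignment. For each copy $u$ in turn, cut off a leaf using coordinate $(u,\xi)$, where $\xi$ is the value of its variable. This leaf consists of $Z_u$ and some points $p'_c$ of violated terms. Next, for each of the $K$ satisfied terms $c$, cut off the leaf $\{p_c,p'_c\}$ using coordinate $c$. These leaves have conductance $0$. The last leaf contains $o$ and $o'$.

The tree has $k$ leaves and cuts only edges of weight $1$. Each leaf with a heavy point has volume at least $w$, and the weight leaving it is at most its number of light points. So $\bar\Psi_G(T)\le n/w=2^{-n}$.

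\paragraph{Unsatisfiable formulas.}
Let $T$ have $\ell$ nonempty leaves. We bound $\ell-\bar\Psi_G(T)=\sum_v(1-\psi_G(X_v))$. If $X_v$ contains a heavy point and has $n_v$ light points, then
\[ 1-\psi_G(X_v)\le\frac{n_v}{w}+\sum_Z\frac{|X_v\cap Z|}{|Z|}, \]
where $Z$ ranges over the at most $3mJ+1$ heavy cliques. Together, such leaves contribute at most $3mJ+2$. A leaf without heavy points contributes $0$, unless it contains both $p_c$ and $p'_c$ for some term $c$. Call such a leaf \emph{intact}, and fix one such term for it. It remains to count the intact leaves.

Call a node \emph{small} if its subtree has at most $K_0$ intact leaves. Every leaf is small. Let $v$ be a small node whose parent is not small, and suppose an intact leaf with term $c$ lies in its subtree. The terms of the intact leaves below the parent cannot be satisfied together. So two of them require opposite values of some variable.

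Let $u$ be a copy of that variable. Each of the coordinates $(u,0)$ and $(u,1)$ separates the light pair of one of those two terms. So neither is tested at a proper ancestor of $v$. But the path to the leaf of $c$ separates $p_c$ from $z_{u,c}$, and these points differ only in $(u,0)$ and $(u,1)$. Hence one of the two is tested inside the subtree of $v$. This holds for all $J$ copies, so the subtree has more than $J$ leaves.

The subtrees of such nodes $v$ are disjoint, and they contain all intact leaves unless the root is small. So there are at most $K_0(1+\ell/J)$ intact leaves, and
\[
 \ell-\bar\Psi_G(T)\le3mJ+2+K_0(1+\ell/J)\le O(K^{5\eps/8})+\ell K^{-\eps/4}.
\]
For $\ell\ge k^\eps\ge K^\eps$ and large $m$, this is at most $\eps\ell$. \qed

\end{document}
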